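# On the Latent Dimension of Deep Sets with Equivariant Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A model which sums once over a set of $M$ real numbers needs a latent space of dimension $M$ to be universal. This bound does not apply to models which sum repeatedly, handing each sum back to the elements through permutation-equivariant layers. We extend it to every depth. If the equivariant layers pool $E$ numbers altogether and the last layer pools $N$, then universal representation requires $2E+N\ge M$, and universal approximation requires $2E+N\ge M-1$. For approximation the factor two is attained: one equivariant layer with $E=\lfloor M/2\rfloor+1$, followed by one scalar sum, is universal on every compact family of $M$-element sets. Thus one equivariant layer halves the total latent dimension, and further layers save at most two more dimensions. We also give bounds for repeated and vector-valued elements.

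## 1 Introduction

Functions on unordered data are commonly modelled by a *sum-decomposition* (Zaheer et al., 2017),

$$f(X)=\rho\Big(\sum_{x\in X}\phi(x)\Big),\qquad \phi(x)\in\mathbb R^N. \tag{1}$$

Wagstaff et al. (2019) proved that, with continuous $\phi$ and $\rho$, this model is universal on $M$ scalar inputs exactly when $N\ge M$. Later work carried the lower bound over to approximation (Wagstaff et al., 2022) and to vector-valued elements (Syed et al., 2026).

These results concern a single summation. A network with *permutation-equivariant layers* lets each element see earlier sums before contributing to the next one. The simplest example is

$$X\longmapsto\sum_{x\in X}\psi\big(x,\Phi(X)\big),\qquad \Phi(X)=\sum_{y\in X}\phi(y)\in\mathbb R^E. \tag{2}$$

Wagstaff et al. (2019) close by asking how such layers change the required latent dimension. Their proof shows that the pooled vector must determine the input. This can no longer be expected, since the last sum in (2) may be the answer itself.

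For scalar elements, our contributions are the following.

1. We extend their theorem to any number of equivariant layers, with the condition $N\ge M$ becoming $2E+N\ge M$. If $2E+N<M-1$, there is a target on which every model has worst-case error at least that of the constant zero.
2. We prove that (2) is a universal approximator on sets with $E=\lfloor M/2\rfloor+1$. The least total latent dimension over all depths therefore lies between $\lceil M/2\rceil$ and $\lfloor M/2\rfloor+2$. If elements may repeat, $\lfloor 2M/3\rfloor+2$ suffices.

Proofs omitted from the main text are in Appendix B.

## 2 Preliminaries

### 2.1 Definitions

Throughout, $M\ge2$, $d\ge1$, $\mathfrak X=[0,1]^d$ and $h=Md$.

**Notation 2.1.** Write $\mathcal M$ for the compact space of multisets of $M$ elements of $\mathfrak X$, with the metric $\min_\pi\max_i|x_i-y_{\pi(i)}|$. Continuous functions on $\mathcal M$ are the continuous permutation-invariant functions on $\mathfrak X^M$. We identify $X$ with the measure $\sum_{x\in X}\delta_x$ and write $\langle\phi,X\rangle=\sum_{x\in X}\phi(x)$. Capital letters denote pooled maps, as in $\Phi(X)=\langle\phi,X\rangle$.

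**Notation 2.2.** For $\delta>0$, let $\mathcal S_\delta\subset\mathcal M$ consist of the inputs whose $M$ first coordinates are pairwise at least $\delta$ apart. Put $\mathcal S=\bigcup_\delta\mathcal S_\delta$. This set is open and dense, and each of its compact subsets lies in some $\mathcal S_\delta$. For $d=1$ it is exactly the collection of $M$-element subsets of $[0,1]$.

**Definition 2.3.** A *model of type $(E,N)$* is a function $\rho(T_1(X),\dots,T_L(X))$, where

$$T_\ell(X)=\sum_{x\in X}\phi_\ell\big(x,T_1(X),\dots,T_{\ell-1}(X)\big)\in\mathbb R^{N_\ell},$$

every $\phi_\ell$ is continuous, $N_1+\dots+N_{L-1}=E$, and $N_L=N\ge1$. Its *total latent dimension* is $E+N$. The depth $L$ and all the maps may depend on the target, and $\rho$ is arbitrary.

Every Deep Sets network with continuous activations and sum-pooling equivariant layers has this form, because each hidden feature of an element is a function of that element and the earlier sums. Features which are never pooled are not counted. Model (1) has type $(0,N)$. Model (2), in which we always require $\phi$ and $\psi$ to be continuous, has type $(E,1)$.

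### 2.2 Background Theorems

We recall the bounds for a single summation. They serve only for comparison.

**Theorem 2.4** (Scalar case; Wagstaff et al., 2019, 2022). *Let $d=1$. If $N\ge M$, continuous models (1) represent every $f\in C(\mathcal M)$. If $N<M$, they are not dense in $C(\mathcal M)$.*

**Theorem 2.5** (Vector case). *For continuous models (1) to be dense in $C(\mathcal M)$, it is sufficient that $N\ge2Md+1$ (Dym and Gortler, 2025) and necessary that $N\ge(M-1)d$ (Syed et al., 2026).*

## 3 The Importance of Linear Dependence

Model (1) must give equal outputs on a fibre of $\Phi$. Model (2) is subject to a weaker constraint. If $X_1,\dots,X_k$ lie in one fibre and $\sum_pc_pX_p=0$ as measures, then every $g$ of the form (2) satisfies $\sum_pc_p\,g(X_p)=0$.

Call a minimal linearly dependent collection of distinct multisets $X_1,\dots,X_k$ of size $M$ a *circuit* of length $k$. Its coefficients are nonzero and sum to zero, and we normalise them by $\sum_p|c_p|=1$. Every point occurring in a circuit belongs to at least two of its members. So if $V$ distinct points occur, then

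$$k\ge3,\qquad V\le kM/2. \tag{3}$$

Once $E$ exceeds half the input dimension, short circuits are the only obstruction for a dense set of encoders.

**Theorem 3.1.** *Let $2E>Md$. For a dense set of $\phi\in C(\mathfrak X,\mathbb R^E)$, every compact $\mathcal K\subset\mathcal M$ and every $f\in C(\mathcal K)$,*

$$\inf_\psi\ \max_{X\in\mathcal K}\Big|f(X)-\sum_{x\in X}\psi(x,\Phi(X))\Big|=\sup\Big|\sum_pc_pf(X_p)\Big|.$$

*The supremum is over circuits of length at most $4E$ in $\mathcal K$ on which $\Phi$ is constant. It is zero if there are none.*

These encoders are irregular. Since they are dense, however, it is enough to exclude short circuits for one convenient encoder.

**Theorem 3.2.** *Let $2E>Md$ and let $\mathcal K\subset\mathcal M$ be compact. Suppose that, for some continuous $\phi:\mathfrak X\to\mathbb R^E$, no fibre of $\Phi$ in $\mathcal K$ contains a circuit of length at most $4E$. Then the models (2) with this value of $E$ are dense in $C(\mathcal K)$.*

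## 4 Function Representation with Equivariant Layers

We begin with the lower bound.

**Theorem 4.1.** *Let $E\ge0$, $N\ge1$ and $m=d\,(M-1-\lfloor E/d\rfloor)$.*

*(a) If $E+N\le m$, and in particular if $2E+N\le(M-1)d$, some permutation-invariant polynomial is not represented by any model of type $(E,N)$.*

*(b) If $E+N<m$, and in particular if $2E+N<(M-1)d$, there is a continuous $f:\mathcal M\to[-1,1]$ such that every model of type $(E,N)$ has error at least $1$ somewhere on $\mathcal S_{1/(2M)}$.*

For $d=1$, the hypothesis of (a) reads $2E+N<M$. Setting $E=0$ recovers Theorem 4.1 of Wagstaff et al. (2019) from (a), and the bound of Syed et al. (2026) from (b).

As in the latter work, we confine the elements to disjoint boxes. Let the first coordinate of the $i$-th element lie in $[\frac{2i-2}{2M},\frac{2i-1}{2M}]$. Let $B$ consist of the last $\lfloor E/d\rfloor+1$ elements and $A$ of the others. Then $A$ and $B$ range over boxes $Q_A$ and $Q_B$ of dimensions

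$$h_A=m,\qquad h_B=h-m\ge E+1,$$

and we regard $Q_A\times Q_B$ as a subset of $\mathcal S_{1/(2M)}$. Part (a) rests on the following lemma.

**Lemma 4.2.** *For each $R$ there is a permutation-invariant polynomial which takes at least $ab-h(a+b)$ distinct values on every product of $a\le R$ points of $Q_A$ and $b\le R$ points of $Q_B$.*

*Proof.* Two distinct multisets are separated by $\langle p,\cdot\rangle$ for some polynomial $p$ of degree below $2M$. By taking products, invariant polynomials of degree at most $2MR^2$ interpolate arbitrary values at any $R^2$ multisets.

Fix $a,b\le R$ and a partition of the $a\times b$ array into $c$ classes. Being constant on each class imposes $ab-c$ independent linear conditions on such a polynomial. The points vary in a set of dimension at most $h(a+b)$. If $ab-c>h(a+b)$, Lemma A.1 shows that almost every polynomial meets the conditions for no choice of points. There are finitely many partitions. ∎

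*Proof of Theorem 4.1(a).* Put $k=2h+3$, choose $n\ge k$ with $2^{n-k+1}>(n+2)^k$, and take $f$ from Lemma 4.2 with $R=(n+1)^k$. Suppose that a model of type $(E,N)$ represents $f$.

We first make $T_1,\dots,T_{L-1}$ constant, starting from $\mathcal A=Q_A$ and $\mathcal B=Q_B$. If $T_1,\dots,T_{\ell-1}$ are constant on the compact set $\mathcal A\times\mathcal B$, then $T_\ell=u_\ell(A)+v_\ell(B)$ there, with $u_\ell,v_\ell$ continuous. By fact (H1) of Appendix A.1, we may replace $\mathcal A$ by a fibre of $u_\ell$ and $\mathcal B$ by a fibre of $v_\ell$, losing at most $N_\ell$ dimensions in each. After $L-1$ steps we have $\dim\mathcal A\ge N$, $\dim\mathcal B\ge1$, and

$$f(A,B)=\tilde\rho\big(u(A)+v(B)\big)\quad\text{on }\mathcal A\times\mathcal B,$$

with $u,v$ continuous and $\mathbb R^N$-valued.

If $u$ or $v$ were constant on $k$ points, then $f$ would take at most $k$ values on a $k\times k$ product. Lemma 4.2 gives at least $3k$. So both maps have finite fibres. By (H1) and (H2), $u(\mathcal A)$ contains a closed ball, with centre $y$ and radius $\eta>0$ say. The set $v(\mathcal B)$ is infinite and compact, so there are $B_1,\dots,B_k\in\mathcal B$ for which the vectors $w_b=v(B_b)-v(B_1)$ are distinct and have norm at most $\eta/n$.

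Let $\Lambda_i$ be the set of all points $y+w_{b_1}+\dots+w_{b_i}$. Then $i+1\le|\Lambda_i|\le(i+1)^k$, and $\Lambda_i\subset u(\mathcal A)$ for $i\le n$. By the choice of $n$, some $i\in[k,n]$ satisfies $|\Lambda_{i+1}|\le2|\Lambda_i|$.

Put $a=|\Lambda_i|$, so that $k\le a\le R$, and choose one $u$-preimage of each point of $\Lambda_i$. On the product of these preimages with $\{B_1,\dots,B_k\}$, the sum $u+v$ lies in $\Lambda_{i+1}+v(B_1)$. Hence $f$ takes at most $2a$ values there. Lemma 4.2 gives at least $ak-h(a+k)\ge3a$, a contradiction. ∎

The coefficient of $E$ in part (b) cannot be lowered.

**Theorem 4.3** (Sets). *Let $E=\lfloor Md/2\rfloor+1$. For every $\delta>0$, the models (2) are dense in $C(\mathcal S_\delta)$.*

**Corollary 4.4.** *Let $D$ be the least total latent dimension at which models of unrestricted depth are dense on every compact subset of $\mathcal S$. For $d=1$,*

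$$\lceil M/2\rceil\le D\le\lfloor M/2\rfloor+2.$$

*In general $(M-1)d/2<D\le Md/2+2$, and $D\ge Md/2$ if $M$ is even.*

*Proof.* Theorem 4.3 gives the upper bounds. Moving the last pooled coordinate to a layer of its own turns any model of total dimension $D$ into one of type $(D-1,1)$. Theorem 4.1(b) then gives $2D-1\ge(M-1)d$. If $M$ is even and $D<Md/2$, then $m\ge Md/2>D$, which the same theorem excludes. ∎

Two further results hold on all of $\mathcal M$.

**Theorem 4.5** (Repeated elements). *Let $d=1$ and $E=\lfloor2M/3\rfloor+1$. The models (2) are dense in $C(\mathcal M)$.*

**Theorem 4.6** (Exact representation). *Let $E=Md+1$. There is one continuous $\phi$ for which every $f\in C(\mathcal M)$ has exactly the form (2).*

### 4.1 Discussion

On $\mathcal S$, a single summation needs at least $(M-1)d$ dimensions by Theorem 4.1(b). The saving in Theorem 4.3 is therefore due to the equivariant layer, and not to the choice of domain. Theorem 4.5 goes below the bound $M$ of Theorem 2.4, on the same domain, for all $M\ge7$. Theorem 4.6 replaces the $2Md+1$ of Theorem 2.5 by a total of $Md+2$. The density statements also hold with neural networks for $\phi$ and $\psi$, since these approximate continuous maps on compact sets. We give no bound on the size of those networks.

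The leading constant is determined only for approximation on $\mathcal S$. For scalar elements with repetitions it lies between $1/2$ and $2/3$, and for exact representation between $1/2$ and $1$. We also do not show that $2E+N\ge M+O(1)$ is sufficient for intermediate values $0<E<M/2$.

### 4.2 Illustrative Example

Take $M=4$, rescale the domain to $[0,8]$, and let $\phi(x)=x$. The relation

$$\{1,4,5,8\}+\{2,3,6,7\}=\{1,4,6,7\}+\{2,3,5,8\}$$

gives a circuit in the fibre $\Phi=18$. If $f$ is the product of the elements, its values sum to $412$ on the left and $408$ on the right. Every choice of $\psi$ therefore has error at least $1$.

Circuits of this shape have eight parameters, and lying in one fibre imposes $2E$ equations. For a generic polynomial encoder they thus miss almost every input once $8-2E<4$, that is, once $E>M/2$. Appendix B.4 shows that this threshold works for circuits of every shape.

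For $M=100$ scalar elements, the least total latent dimension lies in the following ranges.

| Requirement | One summation | Any depth |
|---|---|---|
| Approximation on compact families of sets | 99–100 | 50–52 |
| Uniform approximation, repetitions allowed | 100 | 50–68 |
| Exact representation | 100 | 51–100 |

## 5 Related Work

The closest results are those of Section 2.2. Syed et al. (2026) also treat Janossy pooling, and our split of the input into two groups develops their use of a block of elements shared by two colliding inputs. Segol and Lipman (2020) prove universality of equivariant set networks using much wider layers. The domain $\mathcal S$ is a variant of the identifiable multisets of Tabaghi and Wang (2023). Dimension counts like Lemma A.1 are used for injectivity by Dym and Gortler (2025) and Amir et al. (2023).

Our encoders come from the superposition theorems of Kolmogorov (1957) and Ostrand (1965), in the Baire category form of Kahane (1975). The proof of Theorem 4.6 adapts their iteration. Annihilating measures and closed paths are established tools for superpositions (Marshall and O'Farrell, 1983; Sternfeld, 1985; Ismailov, 2008). Our treatment of extreme measures follows Douglas (1964), and the acyclicity of their supports is familiar for doubly stochastic measures (Hestir and Williams, 1995). The additional step here is Lemma B.3, which extracts a finite dependence whenever $2E>Md$.

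A model of type $(E,N)$ is a communication protocol with real messages, a setting studied under smoothness assumptions by Abelson (1980). The iterated spheres of Appendix B.3 are those of Gromov (2003). Finding grids by topology and avoiding them with generic polynomials both appear in Blagojević, Bukh and Karasev (2013).

## 6 Conclusions

The requirement $N\ge M$ for sum-decomposition is the case $E=0$ of a requirement $2E+N\ge M$ which holds at every depth. For approximation on sets of scalars, the optimal total latent dimension is within two of $M/2$, and one equivariant layer achieves this. The sharp constants for repeated elements and for exact representation remain open.

## A Mathematical Remarks

### A.1 Topological Dimension

We use two facts from Hurewicz and Wallman (1941, Theorems VI 7 and IV 3).

**(H1)** A continuous map $Y\to Z$ between nonempty finite-dimensional compact metric spaces has a fibre of dimension at least $\dim Y-\dim Z$.

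**(H2)** A subset of $\mathbb R^N$ has dimension $N$ if and only if its interior is nonempty.

### A.2 General Position

A semialgebraic set has the same dimension as its Zariski closure, and semialgebraic maps do not raise dimension. By Hardt's theorem, the target of a continuous semialgebraic map splits into finitely many semialgebraic pieces, over each of which the map is a product projection up to semialgebraic homeomorphism (Bochnak et al., 1998, §2.8 and Theorem 9.3.2).

**Lemma A.1.** *Let $\mathcal P$ be a finite-dimensional real vector space and $Y$ a semialgebraic set. Let $\mathsf L_y$ be linear maps on $\mathcal P$ of rank at least $r$, depending polynomially on $y\in Y$. For almost every $\gamma\in\mathcal P$, the set $\{y:\mathsf L_y\gamma=0\}$ has dimension at most $\dim Y-r$, and is empty if this number is negative.*

*Proof.* Projecting to $Y$ shows that $\{(y,\gamma):\mathsf L_y\gamma=0\}$ has dimension at most $\dim Y+\dim\mathcal P-r$. Now apply Hardt's theorem to its projection to $\mathcal P$. ∎

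### A.3 Stepped Encoders

Call $\phi\in C(\mathfrak X,\mathbb R^E)$ *$n$-stepped* if there are $\tau>0$ and finite families $\mathcal C_1,\dots,\mathcal C_E$ of compact *cells* with the following properties. Here $\phi_j$ is the $j$-th coordinate of $\phi$.

- **(S1)** The cells within each family are disjoint and have diameter at most $1/n$.
- **(S2)** There are continuous $\beta_j:\mathfrak X\to[0,1]$ with $\sum_j\beta_j\le d$ and $\beta_j=1$ outside the cells of $\mathcal C_j$. In particular, each point is missed by at most $d$ families.
- **(S3)** If a list of at most $n$ points $x_i$ is covered by $\mathcal C_j$, and signs $\sigma_i=\pm1$ satisfy $|\sum_i\sigma_i\phi_j(x_i)|<\tau$, then $\sum_{i:x_i\in C}\sigma_i=0$ for every $C\in\mathcal C_j$.

Call $\phi$ *stepped* if it is $n$-stepped for every $n$.

**Lemma A.2.** *Stepped encoders are dense.*

*Proof.* Being $n$-stepped is an open condition, since a perturbation smaller than $\tau/(2n)$ preserves (S3) with $\tau/2$. By Baire's theorem it remains to show that it is dense.

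Divide $[0,1]$ into short equal intervals, coloured cyclically by $1,\dots,E$. Delete the open middle thirds of those of colour $j$, and let $\mathcal C_j$ consist of the $d$-fold products of the remaining components. Choose a continuous $b_j:[0,1]\to[0,1]$ which is $1$ on the deleted thirds and vanishes outside the interiors of the intervals of colour $j$. Then $\beta_j(x)=\max_l b_j(x^{(l)})$ satisfies (S2), and (S1) holds if the intervals are short enough.

Given $\phi$, assign to the cells of $\mathcal C_j$ rationally independent constants close to the values of $\phi_j$ there. By Tietze's theorem, a perturbation of $\phi_j$ takes these constants on the cells, and it can be made arbitrarily small by shortening the intervals. Let $\tau$ be the least absolute value, over all $j$, of a nontrivial integer combination of the constants for $\mathcal C_j$ with coefficients of $\ell^1$-norm at most $n$. Then $\tau>0$ and (S3) holds. ∎

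## B Proofs of Theorems

### B.1 Theorem 3.1

Fix a stepped $\phi$, with $2E\ge Md+1$.

**Lemma B.1.** *If $k$ linearly independent multisets lie in one fibre of $\Phi$ and involve $V$ distinct points, then $(k-1)E\le dV$. Every circuit in a fibre has length at most $4E$.*

*Proof.* The differences $X_p-X_1$ span a rational space $U$ of dimension $k-1$ on which $\langle\phi,\cdot\rangle$ vanishes. For each set $Z$ of fewer than $k-1$ of the points, choose a nonzero integer vector $u_Z\in U$ vanishing on $Z$. Take $n\ge\max_Z\|u_Z\|_1$ so large that no cell contains two of the points.

If $(k-1)E>dV$, then by (S2) the set $Z$ of points missed by some $\mathcal C_j$ has fewer than $k-1$ members. Now (S3) gives $u_Z=0$, a contradiction.

For a circuit of length $k$, omit one member and use (3). This gives $(k-2)E\le dkM/2$, so $k\le k(2E-Md)\le4E$. ∎

For a finite signed Borel measure $\mu$ on $\mathcal M$, define its *marginal* on $\mathfrak X$ by $\bar\mu(J)=\int X(J)\,d\mu(X)$. Call $\mu$ *balanced* if $\bar\mu=0$.

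**Lemma B.2.** *A nonzero, purely atomic, balanced measure on a fibre has a finite linearly dependent set of atoms.*

*Proof.* Suppose not. Then there are infinitely many atoms, and we write $\mu=\sum_{p\ge1}c_p\delta_{X_p}$ with $w_p=|c_p|>0$ nonincreasing. Let $n_p$ count the distinct points which first occur in $X_p$. By Lemma B.1, the integers $\sum_{p\le k}(dn_p-E)$ are at least $-E$. Choose $k$ minimising them. Every partial sum starting at $k+1$ is then nonnegative, so summation by parts gives

$$d\sum_{p>k}w_pn_p\ge E\sum_{p>k}w_p.$$

If $x$ first occurs in $X_p$ with $p>k$, balance gives $\sum_{r>k}c_rX_r(\{x\})=0$. Hence $\sum_{r>k}w_rX_r(\{x\})\ge2w_p$. Summing over these $x$ gives $2\sum_{p>k}w_pn_p\le M\sum_{p>k}w_p$. Together the two inequalities force $2E\le Md$, a contradiction. ∎

**Lemma B.3.** *If a nonzero balanced measure $\mu$ is concentrated on a Borel subset $\Omega$ of a fibre, then $\Omega$ contains a circuit.*

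*Proof.* By Lemma B.2 we may assume that the non-atomic part $\nu$ of $\mu$ is nonzero.

*Preparation.* The marginal $\bar\nu$ is concentrated on the countably many points occurring in atoms of $\mu$. It therefore has arbitrarily small variation outside a suitable finite set $Z$. Restrict $\nu$ to disjoint compact sets $P_+,P_-\subset\Omega$ on which it is respectively positive and negative, and which carry nearly all its mass. This changes $\bar\nu$ by at most $M$ times the discarded mass. After rescaling, we may assume that $|\nu|$ is a non-atomic probability measure on $P_+\cup P_-$ and

$$|\bar\nu|(\mathfrak X\setminus Z)<1/(8E).$$

The *type* of a signed family $(\sigma_i,X_i)_{i\in I}$ consists of the integers $\sum_i\sigma_i$ and $\sum_i\sigma_iX_i(\{x\})$ for $x\in Z$. Let $\Theta$ bound the number of types with $|I|\le4E$. Choose $r>0$ so that every closed ball of radius $2r$ in $\mathcal M$ has $|\nu|$-mass below $1/(8E\Theta)$.

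*Sampling.* Fix $n\ge8EM$, with its cells and tolerance $\tau$. Partition $\mathfrak X\setminus Z$ into finitely many Borel *bins* of diameter at most $1/n$. Arrange that each $\phi_j$ varies by less than $\tau/n$ on each bin, and that each $\mathcal C_j$ either covers a bin or misses it entirely.

Draw $X_1,\dots,X_R$ independently from $|\nu|$, and set $\sigma_i=\pm1$ when $X_i\in P_\pm$. Apply the law of large numbers to the bins and to the $2r$-balls around a finite $r$-net. For large $R$ we obtain a sample such that

- $\sum_{\text{bins }J}\big|\sum_i\sigma_iX_i(J)\big|<R/(8E)$, and
- every closed $r$-ball contains fewer than $R/(8E\Theta)$ of the $X_i$.

*Small components.* Give each occurrence of a point in $X_i$ the sign $\sigma_i$. Within each bin, pair as many occurrences of opposite signs as possible. There are at most $RM/2$ pairs, and fewer than $R/(8E)$ occurrences in bins remain unpaired.

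Let $G_j$ be the multigraph on $\{1,\dots,R\}$ with one edge for each pair in a bin missed by $\mathcal C_j$. By (S2), some $G_j$ has at most $dRM/(2E)\le R-R/(2E)$ edges, and hence at least $R/(2E)$ components. At most $R/(4E)$ components have more than $4E$ vertices. So more than $R/(8E)$ components have at most $4E$ vertices and no unpaired occurrence in a bin.

More than $R/(8E\Theta)$ of these share a type. Choose one of them, $I$, and a vertex $i_0\in I$. By the second property of the sample, another component $I'$ among those sharing this type has all its multisets at distance greater than $r$ from $X_{i_0}$.

*An approximate relation.* The measure

$$\xi_n=\sum_{i\in I}\sigma_iX_i-\sum_{i\in I'}\sigma_iX_i$$

is a signed sum of at most $8EM\le n$ unit masses. Because the types agree and $\Phi$ is constant, $\langle\phi_j,\xi_n\rangle=0$ and the masses in $Z$ cancel. The masses in bins missed by $\mathcal C_j$ come in opposite pairs within bins, so they contribute less than $\tau$ in absolute value. By (S3), the remaining masses form opposite pairs within cells. Thus $\xi_n$ is a sum of at most $4EM$ terms $\delta_x-\delta_y$ with $|x-y|\le1/n$.

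*The limit.* Let $n\to\infty$, so that $\xi_n\to0$ weakly. Pass to a subsequence along which the sizes and signs of both families are constant and their members converge in $P_+\cup P_-$. The limits satisfy a linear relation.

Let $X^*$ be the limit of $X_{i_0}$. No member of $I'$ tends to $X^*$. All members of $I$ which do have the same sign, since $P_+$ and $P_-$ are disjoint and compact. So the coefficient of $X^*$ is nonzero, and $\Omega$ contains a finite dependent set. ∎

*Proof of Theorem 3.1.* Stepped encoders are dense by Lemma A.2, and the inequality "$\ge$" follows from the first paragraph of Section 3.

For the converse, fix a nonempty fibre $F=\mathcal K\cap\Phi^{-1}(t)$. Let $W\subset C(F)$ consist of the functions $\langle\psi,\cdot\rangle$ with $\psi\in C(\mathfrak X)$. Its annihilator is the space of balanced measures on $F$. If $\operatorname{dist}(f,W)>0$, the Hahn–Banach and Krein–Milman theorems give an extreme point $\mu$ of the unit ball of this space with $\|\mu\|=1$ and $\int f\,d\mu=\operatorname{dist}(f,W)$.

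If $g\in L^\infty(|\mu|)$ and $g\mu$ is balanced, then $g$ is constant. Indeed, after subtracting a constant and scaling, we have $\int g\,d|\mu|=0$ and $|g|\le1$. Then $(1\pm g)\mu$ are balanced of norm one, so $g=0$ by extremality. By duality, the closure of $W$ in $L^1(|\mu|)$ contains $U=\{u\in C(F):\int u\,d\mu=0\}$.

Take a countable uniformly dense subset of $U$. Passing to almost everywhere convergent subsequences gives a Borel set $\Omega$ of full measure on which each of its members is a pointwise limit of functions in $W$. By Lemma B.3, $\Omega$ contains a circuit. The measure $\sum_pc_p\delta_{X_p}$ annihilates $W$, hence these limits, hence $U$. It therefore equals $\pm\mu$. Thus $\operatorname{dist}(f,W)=|\sum_pc_pf(X_p)|$, and the circuit has length at most $4E$ by Lemma B.1.

Now let $\varepsilon$ exceed the supremum in the theorem. For each $t\in\Phi(\mathcal K)$ we have found $\psi_t$ with error below $\varepsilon$ on the fibre over $t$. By compactness, this remains true on the fibres over a neighbourhood of $t$. Take a finite partition of unity $\chi_i$ on $\Phi(\mathcal K)$ subordinate to these neighbourhoods. Then $\psi(x,t)=\sum_i\chi_i(t)\psi_{t_i}(x)$ has error below $\varepsilon$ on $\mathcal K$. ∎

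### B.2 Theorem 3.2

Suppose that $f$ has distance greater than $\varepsilon>0$ from the set of models (2). Take encoders as in Theorem 3.1 converging uniformly to $\phi$. Each has a circuit in a fibre, of length at most $4E$, with $|\sum_pc_pf(X_p)|>\varepsilon$.

Along a subsequence the lengths are constant and the coefficients and members converge. The limits lie in one fibre of $\Phi$ in $\mathcal K$, and satisfy $\sum_pc_pX_p=0$ and $\sum_pc_pf(X_p)\ne0$. The relation therefore stays nontrivial when equal members are merged. It contains a circuit of length at most $4E$, contrary to the hypothesis. ∎

### B.3 Theorem 4.1(b)

Rescale $Q_A$ and $Q_B$ to $[-1,1]^{h_A}$ and $[-1,1]^{h_B}$. By hypothesis, $E+N\le h_A-1$ and $E\le h_B-1$.

*Clusters.* Let $q=2^s$. Choose a unit vector $e_w\in\mathbb R^g$ for each of the $q-1$ words $w$ over $\{+1,-1\}$ of length less than $s$. The corresponding *cluster* is the family of $q$ points

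$$z_\omega=\sum_{i=1}^s4^{-i}\omega_i\,e_{\omega_1\dots\omega_{i-1}}\in[-1,1]^g,\qquad\omega\in\{\pm1\}^s.$$

If two words first differ at position $i$, their points are at distance at least $\frac43 4^{-i}>q^{-2}$.

For any family $(y_\omega)$, let $\Delta_w(y)$ be its sum over the words beginning with $(w,+1)$ minus its sum over those beginning with $(w,-1)$. All the $\Delta_w(y)$ vanish exactly when $y$ is constant. Clusters are precisely the families of mean zero with $|\Delta_w(z)|=2^{s-|w|}4^{-|w|-1}$ for all $w$, and $e_w$ is the direction of $\Delta_w(z)$.

The automorphism group $G$ of the binary tree of words has order $2^{q-1}$. It permutes the $\Delta_w$ up to sign, preserving $|w|$. It therefore acts on the manifold $(S^{g-1})^{q-1}$ of clusters. The action is free because the points of a cluster are distinct.

*A coincidence.* Let $\mathbf z=((A_a),(B_b))$ range over pairs of clusters in $Q_A$ and $Q_B$. Suppose that $u(A;\mathbf z)\in\mathbb R^{h_A-1}$ and $v(B;\mathbf z)\in\mathbb R^{h_B-1}$ are continuous and $G\times G$-invariant in $\mathbf z$. We claim that for some $\mathbf z$, $u$ is constant on the first cluster and $v$ on the second.

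Applying every $\Delta_w$ to the families $u(A_a;\mathbf z)$ and $v(B_b;\mathbf z)$ gives an equivariant map. This is a section of a vector bundle over the closed manifold of pairs modulo $G\times G$. Both the rank and the dimension are $(q-1)(h-2)$.

When $u$ and $v$ simply forget the last coordinate, the zeros are the pairs in which every $e_w$ is a pole. They are transverse and number $|G|^2$, so they form one orbit. The mod 2 Euler number of the bundle is therefore $1$, and every continuous section has a zero. This proves the claim.

Given a model, define recursively

$$t_\ell(\mathbf z)=\frac1q\sum_a\langle\phi_\ell(\cdot,t_{<\ell}),A_a\rangle+\frac1q\sum_b\langle\phi_\ell(\cdot,t_{<\ell}),B_b\rangle.$$

These functions are continuous and invariant. Apply the claim, padding with zeros, to

$$u=\big(\langle\phi_\ell(\cdot,t_{<\ell}),A\rangle\big)_{\ell\le L},\qquad v=\big(\langle\phi_\ell(\cdot,t_{<\ell}),B\rangle\big)_{\ell<L}.$$

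At the resulting $\mathbf z$, induction gives $T_\ell(A_a,B_b)=t_\ell$ for all $a,b$ and $\ell<L$. Then $T_L(A_a,B_b)$ is independent of $a$, and so is the output of the model.

*The target.* Put a grid of mesh $1/(2hq^2)$ on $[-1,1]^h$, assign independent uniform signs to its vertices, and let $f$ be the multilinear interpolant. Closed grid cubes containing different points of a cluster are disjoint. There are at most $(4hq^2)^{hq}$ ways to list $q$ disjoint grid cubes in each of $Q_A$ and $Q_B$.

For one such choice, arrange the $q^2$ product cubes in $q^2/2$ pairs, each pair sharing its $Q_B$-factor. Independently for each pair, $f$ is identically $1$ on the first cube and $-1$ on the second with probability $p=2^{-2^{h+1}}$. For large $q$,

$$(4hq^2)^{hq}(1-p)^{q^2/2}<1.$$

So for some $q$ and some $f$, every pair of clusters has indices with $f(A_a,B_b)=1$ and $f(A_{a'},B_b)=-1$. Extend $f$ to a continuous map $\mathcal M\to[-1,1]$. Every model of type $(E,N)$ gives equal outputs at two such inputs, and errs by at least $1$ at one of them. ∎

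### B.4 Theorem 4.3

In this subsection and the next, multisets may have elements anywhere in $\mathbb R^d$.

**Lemma B.4.** *For almost every polynomial map $\gamma:\mathbb R^d\to\mathbb R^E$ of degree at most $4EM$, the following holds for all $k\le4E$ and all $V$. The lists of $V$ distinct points which are the support of a circuit of length $k$ in a fibre of $\Gamma=\langle\gamma,\cdot\rangle$ form a semialgebraic set of dimension at most $dV-(k-2)E$. This set is empty if the bound is negative.*

*Proof.* There are finitely many possible $k\times V$ matrices of multiplicities. The rows of each have rank $k-1$ and equal positive sums, so their differences have rank $k-2$. The values of $\gamma$ at $V\le2EM$ distinct points can be prescribed freely. Lying in one fibre is therefore a linear condition of rank $(k-2)E$ on $\gamma$, and Lemma A.1 applies. ∎

Fix such a $\gamma$, with $E=\lfloor Md/2\rfloor+1$. By (3),

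$$dV-(k-2)E\le Md-(k-2)(E-Md/2)<Md.$$

Hence some nonzero polynomial $\Pi$ on $\mathbb R^h$ vanishes at every tuple which lists a member of a circuit of length at most $4E$ in a fibre of $\Gamma$.

We now move $\mathcal S_\delta$ away from the zeros of $\Pi$. Suppose that $C\ge\deg\Pi+1$ and

$$u_1\ge C,\qquad u_{i+1}\ge u_i^{\,C}\quad(1\le i<h). \tag{4}$$

Order monomials lexicographically, comparing the exponent of $u_h$ first. Under (4), the leading monomial of $\Pi$ is at least $C$ times each of the others. So for large $C$, condition (4) implies $\Pi(u)\ne0$.

Put $\eta=\delta/(2d)$, and for $x\in\mathfrak X$ define

$$y_1(x)=1+x^{(1)},\qquad y_l(x)=1+x^{(1)}+\eta\,(2l-2+x^{(l)})\quad(2\le l\le d).$$

List $X\in\mathcal S_\delta$ by increasing first coordinate. The $h$ numbers $y_1(x_1),\dots,y_d(x_1),y_1(x_2),\dots$ are at least $1$ and increase by at least $\eta$ at each step. The map $\iota(x)=\big(\exp(e^{\lambda y_l(x)})\big)_{l\le d}$ is continuous and injective. For large $\lambda$ it sends every such list to one satisfying (4).

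Injective maps preserve circuits. The encoder $\gamma\circ\iota$ therefore has no circuit of length at most $4E$ in a fibre in $\mathcal S_\delta$, and Theorem 3.2 applies. ∎

### B.5 Theorem 4.5

Choose $\gamma$ as in Lemma B.4, with the further generic property that $\gamma_1',\dots,\gamma_E'$ have nonzero Wronskian at $0$. The polynomial $\det(\gamma_j'(u_l))/\prod_{l<l'}(u_{l'}-u_l)$ is then nonzero at the origin. So for some $\eta>0$, the determinant has a constant nonzero sign on $0\le u_1<\dots<u_E\le\eta$.

We first recall the standard Chebyshev argument that $\Gamma$ separates distinct multisets $A,A'\subset[0,\eta]$ of equal size at most $E$. The integer step function $H(u)=(A-A')((u,\infty))$ is nonzero, vanishes outside $[0,\eta]$, and has variation at most $2E$. It thus changes sign at most $E-1$ times. Divide $[0,\eta]$ into $E$ consecutive intervals $J_l$, on each of which $H$ does not change sign and is not almost everywhere zero. The vectors $\int_{J_l}H\gamma'$ have determinant

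$$\int_{J_1\times\dots\times J_E}\det(\gamma_j'(u_l))\prod_lH(u_l)\,du\ne0.$$

Their sum $\Gamma(A)-\Gamma(A')$ is therefore nonzero. Consequently, two distinct $M$-element multisets in $[0,\eta]$ lying in one fibre share at most $M-E-1<M/3$ elements, counted with multiplicity.

Suppose that a fibre contains a circuit in $[0,\eta]$ of length $k\le4E$. Relabel and change signs so that $c_1=\max_p|c_p|$, and let $a$ coefficients be positive and $b$ negative. The relation gives $X_1\le\sum_{c_p<0}X_p$. Each of these $X_p$ shares fewer than $M/3$ elements with $X_1$, so $b\ge4$.

Every point occurs in both a positive and a negative member, so $V\le M\min(a,b)$. Since $2(a+b-2)\ge2a+b\ge3\min(a,b)$, we obtain

$$(k-2)E>\tfrac23M(a+b-2)\ge V.$$

Lemma B.4 excludes this. Now apply Theorem 3.2 to $\phi(x)=\gamma(\eta x)$ and $\mathcal K=\mathcal M$. ∎

### B.6 Theorem 4.6

Let $\phi$ be stepped, with $E=Md+1$. Let $r\in C(\mathcal M)$ have supremum norm $1$, and put $P_\pm=\{\pm r\ge1/2\}$. Choose $n\ge2M$ so that $r$ varies by less than $1$ between inputs at distance at most $1/n$.

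Let $P_\pm^j$ be the compact set of members of $P_\pm$ whose elements are all covered by $\mathcal C_j$. By (S1) and (S3), $\Phi_j(P_+^j)$ and $\Phi_j(P_-^j)$ are disjoint. Choose a continuous $v_j:\mathbb R\to[-1,1]$ equal to $\pm1$ on $\Phi_j(P_\pm^j)$, and set

$$\psi(x,t)=\sum_jv_j(t_j)\Big(\frac1M-\beta_j(x)\Big).$$

The resulting model is $g(X)=\sum_jv_j(\Phi_j(X))\,(1-\langle\beta_j,X\rangle)$, with $|\psi|\le E$ and $|g|\le ME$.

For $X\in P_+$, the $j$-th term is at least $1-\langle\beta_j,X\rangle$. Indeed, if this number is positive then $X\in P_+^j$ and $v_j(\Phi_j(X))=1$, and otherwise $v_j\le1$ suffices. Thus $g\ge E-Md=1$ on $P_+$. Likewise $g\le-1$ on $P_-$. It follows that

$$\Big\|r-\frac{g}{4ME}\Big\|\le1-\frac1{4ME}.$$

Apply this, after scaling, to $f$ and then to each successive residual. The residuals decay geometrically, and the corresponding multiples of $\psi$ form a uniformly convergent series. Its sum represents $f$ in the form (2). ∎
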